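# On Non-automatizability in PAC-Semantics When the Algorithm Chooses What Is Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC-Semantics, an algorithm uses incomplete examples from a distribution to distinguish queries that are usually true from queries that have short refutations. Juba [15] showed that for $TC_0$-Frege this is as hard as factoring Blum integers, even for affine distributions, when each of the $n$ variables is hidden independently with constant probability. We ask how much more of each example can be revealed. We let the algorithm read each example adaptively, provided that it leaves $h$ variables of its own choice unread. We show that the problem remains as hard as classical weak automatizability on nearly $h/2$ variables, up to an additive constant in the depth. In particular, for every fixed $0<\beta\le 1$ it is as hard as factoring Blum integers when $h=n^\beta$.

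Conversely, for $h=o(n)$ we give an algorithm for affine distributions that handles every sound proof system in time $2^{(1/2+o(1))h}$, up to polynomial factors. When also $h=\omega(\log n)$, the exponent $1/2$ is unconditionally optimal for algorithms that only evaluate the query. It is optimal for all algorithms if factoring is subexponentially hard and constant-depth pseudorandom generators of nearly optimal security exist. Finally, if factoring is subexponentially hard and such generators exist with any exponential security, then the threshold for polynomial time under independent masking is a hiding rate of order $(\log n)/n$.

## 1 Introduction

Data can stand in for proof. Given complete examples from a distribution, we can decide whether a formula is usually true by evaluating it on them. Given no examples, we face a classical theorem-proving problem. Reasoning under Valiant's PAC-Semantics [25] with incomplete examples [20, 14] lies between these extremes, and it is natural to ask where it becomes easy.

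Juba studied this question for *affine* distributions, the uniform distributions on solution sets of parity constraints, with each variable revealed independently with constant probability. There, resolution can be automatized in quasipolynomial time [16]. On the other hand, he showed [15] that the cryptographic lower bounds of Bonet, Pitassi, and Raz [7] for $TC_0$-Frege, and of Bonet et al. [6] for $AC_0$-Frege, continue to hold (see also [17]). His proof treats the examples as leakage about a cryptographic secret, and protects each secret bit by writing it as a long parity, following Ishai, Sahai, and Wagner [13].

This protection depends on the masks being chosen blindly. Suppose the algorithm may decide what to look at, as in the restricted focus of attention model of Ben-David and Dichterman [4], and must leave $h\le n/3$ of the $n$ variables hidden. Then no encoding by known parities works. Of any two parities and their sum, one involves at most $2n/3$ variables and can be read from a single example. Repeating this step recovers all but one bit of the secret. One might therefore hope that well-chosen, nearly complete examples make proof search under affine distributions easy.

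We show that they do not, and we determine how much they help. Our main result (Theorem 15) converts any algorithm that leaves $h$ variables hidden into one that uses no examples and distinguishes satisfiable formulas on nearly $h/2$ variables from those with short refutations. The reduction is unconditional. It allows the algorithm to pick a new masking process for each example, subject only to hiding $h$ variables and to the standard *missing at random* condition of Rubin [23]. Both of Juba's restricted-distribution lower bounds follow with $h=n^\beta$, under the factoring assumptions that he used (Corollaries 16 and 17). With subexponentially hard factoring and exponentially secure generators, hardness extends to $h=\omega(\log n)$ (Theorem 18). No smaller $h$ can suffice, since one can enumerate the hidden values.

The factor of two lost in the reduction reflects a real algorithmic saving. For $h=o(n)$, an algorithm that chooses its masks can solve the problem for affine distributions in about $2^{h/2}$ steps, the square root of the cost of enumeration (Theorem 21). We prove a matching lower bound for black-box algorithms (Theorem 22). For general algorithms, Theorem 18 gives a matching bound under the strongest form of its assumptions.

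The idea of the reduction is to store the secret in the *direction* of the affine space; the parity encoding stores it in the offset. We map an example linearly to a point of the plane over a large field, and let the secret be the slope of a line through the origin on which this point lies. The query recovers the slope by one division. Lines of different slopes satisfy no common nontrivial parity constraint, so any one choice of hidden variables exposes a constraint for only a short list of slopes. The reduction computes this list and tests its members. Either it finds the secret, or the visible bits are exactly uniform.

Several ingredients come from cryptography and coding. Protecting a secret from an adversary who selects the bits to be read is the wiretap problem of Ozarow and Wyner [21]. Lin et al. [18] handle adaptive adversaries who read any constant fraction of the bits. They encode by inverting a nonlinear extractor, which does not provide the affine distribution we need. Hidden subspaces were used against continual leakage by Brakerski et al. [8]. Our bound on the lists is the standard erasure list-decoding bound for random linear codes, as in Guruswami [10]. Since our reduction is generic, it can also be combined with other classical hardness results, such as the lattice-based one of Arteche, Carenini, and Gray [2].

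## 2 Preliminaries

Logarithms are base 2. Algorithms are randomized, run on a random-access machine, and may draw uniform integers from a given range. Queries can be evaluated in polynomial time.

### 2.1 PAC-Semantics

**Definition 1 (Validity and affine distributions)** *A formula $\varphi$ is* $p$-valid *under a distribution $D$ on $\{0,1\}^n$ if $\Pr_{x\sim D}[\varphi(x)=1]\ge p$. The distribution is* affine *if it is uniform on a nonempty affine subspace of $\mathbb F_2^n$.*

The uniform distribution $U$ on $\{0,1\}^n$ is affine.

### 2.2 Model of partial information

For a *partial example* $\rho\in\{0,1,*\}^n$, let $H(\rho)=\{i:\rho_i=*\}$, and let $[\rho]$ be the set of assignments that agree with $\rho$ outside $H(\rho)$. We combine Michael's masking processes [20] with Rubin's condition [23].

**Definition 2 (Masking process)** *A* masking process *is a randomized map $M$ from assignments to partial examples such that $x\in[M(x)]$ always. It is* missing at random *if, for each $\rho$, the probability $\Pr[M(x)=\rho]$ has the same value $\pi_M(\rho)$ for all $x\in[\rho]$. An* $h$-process *is a missing at random process that always hides at least $h$ variables.*

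We write $M(D)$ for the distribution of $M(x)$ when $x\sim D$. If $M$ is missing at random, then

$$\Pr[M(D)=\rho]=\pi_M(\rho)\,D([\rho]). \tag{1}$$

Any process that ignores $x$ when selecting the hidden set is missing at random. This includes the *independent masking process* $M_\mu$, which reveals each variable independently with probability $\mu$. A process that reveals variables one at a time, selecting each from the values seen so far, is also missing at random.

**Definition 3 (PAC-automatizability [15])** *Fix $\epsilon\in(0,1)$. An algorithm is given a query $\varphi$, a bound $N\ge|\varphi|$, parameters $\gamma,\delta>0$, and examples from $M(D)$. It* PAC-automatizes *a proof system if, with probability at least $1-\delta$,*

- *it accepts when $\varphi$ is $(\epsilon+\gamma)$-valid under $D$, and*
- *it rejects when $\varphi$ has a refutation of size at most $N$ from premises whose conjunction simplifies to true under $\rho\sim M(D)$ with probability at least $1-\epsilon+\gamma$.*

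*The system is* PAC-automatizable *within a time bound if such an algorithm exists for every fixed $\epsilon$.*

We need only one property of simplification: a formula that simplifies to true under $\rho$ is true throughout $[\rho]$.

Our lower bounds apply to more powerful algorithms solving an easier problem.

**Definition 4 (Chosen masks)** *A* chosen-mask algorithm with $h$ hidden variables *obtains each example by submitting a randomized circuit for an $h$-process $M$ and receiving $M(x)$ for a fresh $x\sim D$. The process may depend on the input and on earlier examples. The algorithm solves the* basic problem *if, given $\varphi$ and $N\ge|\varphi|$, for every affine $D$, with probability at least $9/10$,*

- *it accepts when $\varphi$ is $7/8$-valid under $D$, and*
- *it rejects when $\varphi$ has a refutation of size at most $N$ without additional premises.*

The time bound and the restriction to $h$-processes apply to all runs. The basic problem is a special case of Definition 3 with $\epsilon=1/2$, $\gamma=3/8$, and $\delta=1/10$. So a lower bound for it applies to PAC-automatizability under *every* efficiently computable $h$-process. Some restriction like missing at random is necessary, since an arbitrary process could signal the value $\varphi(x)$ through its choice of hidden set.

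### 2.3 Bounded-depth Frege systems

We use the sequent systems of Maciel and Pitassi [19]. Formulas of $AC_0$-Frege are built from negation and unbounded fan-in conjunction and disjunction. Formulas of $TC_0$-Frege may also use parity and threshold connectives. The depth of a proof is the largest depth of a formula in it, and its size is the total size of its formulas. Besides soundness, we use two facts. The first holds because substitution preserves axioms and inferences.

**Proposition 5** *Let $\theta$ replace variables by formulas of depth at most $d'$ and size at most $s$. If $\varphi$ has a depth-$d$ refutation of size $N$, then $\theta\varphi$ has a depth-$(d+d')$ refutation of size at most $sN$.*

**Theorem 6 (Bonet et al. [6, Theorem 6.1]; see [15, Theorem 7])** *For all $d,k$ there are $d',K$ such that the following holds for all large $S$. A depth-$d$ $TC_0$ formula $\varphi$ of size at most $\log^kS$ can be converted in time $S^K$ into an equivalent depth-$d'$ $AC_0$ formula $\varphi'$. If $\varphi$ has a depth-$d$ $TC_0$-Frege refutation of size at most $\log^kS$, then $\varphi'$ has a depth-$d'$ $AC_0$-Frege refutation of size at most $S^K$.*

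We will reduce from the following problem, which involves no examples.

**Definition 7 (Classical problem)** *Given a formula $\varphi$ and $N\ge|\varphi|$, accept if $\varphi$ is satisfiable and reject if it has a refutation of size at most $N$, in each case with probability at least $2/3$.*

This is the problem of separating the canonical pair of the proof system. Solving it in polynomial time is the randomized form of *weak automatizability* [3, 22].

### 2.4 Cryptographic assumptions

A *Blum integer* is a product of two distinct primes congruent to 3 modulo 4. The next theorem combines the short refutations of the Diffie-Hellman formulas [7] with the reduction from factoring to Diffie-Hellman [5]. The argument is recalled in [15, Section 3].

**Theorem 8 (Bonet, Pitassi, and Raz [7])** *There are constants $d_1,k_1$ such that $m$-bit Blum integers can be factored in randomized polynomial time, given an oracle for the classical problem for depth-$d_1$ $TC_0$-Frege with $N=m^{k_1}$.*

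For the exponential lower bounds we use two assumptions. In both, algorithms may receive advice of polynomial length.

**Assumption 9 (Subexponential hardness of factoring)** *For some $\alpha>0$, no algorithm factors all $m$-bit Blum integers, for all large $m$, in time $2^{O(m^\alpha)}$.*

**Assumption 10 (Generators with exponent $c$)** *For every integer $k\ge2$ there are maps $g_\lambda:\{0,1\}^\lambda\to\{0,1\}^{\lambda^k}$ with two properties. First, their output bits have constant-depth $TC_0$ formulas that can be constructed from polynomial advice in time $2^{o(\lambda)}$. Second, every algorithm running in time $2^{c\lambda}$ distinguishes the output on a uniform seed from a uniform string with advantage less than $1/4$, for all large $\lambda$.*

Assumption 10 holds for *some* $c>0$ if there is a length-doubling generator of constant locality with negligible advantage against time $2^{\Omega(\lambda)}$; see Applebaum [1] for such generators. Indeed, iterate it in a binary tree of depth $O(\log\lambda)$, as in Goldreich, Goldwasser, and Micali [9]. The hybrid argument loses a polynomial factor. The levels split into constantly many groups, within each of which an output bit depends on at most $\sqrt\lambda$ input bits. Writing these dependencies as DNFs gives constant depth and size $2^{O(\sqrt\lambda)}$.

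That Assumption 10 holds for *every* $c<1$ is a much stronger hypothesis. We use it only to obtain the exact exponent.

## 3 Non-automatizability with chosen masks

### 3.1 Encoding a secret as a slope

Fix $h\le n$ and $\eta\in(0,1)$, and put

$$\lambda=\lfloor(1-\eta)h/2\rfloor,\qquad \ell=(2n)^{1/\eta}. \tag{2}$$

We assume that $\eta h\ge5$ and $\lambda\ge3$. Let $F=\mathbb F_2[X]/(f)$, where $f$ is irreducible of degree $\lambda$; such an $f$ can be found in polynomial time [24]. We identify $F$ with $\{0,1\}^\lambda$ by taking coefficients. Let $\mathrm{Tr}:F\to\mathbb F_2$ be the trace. Every $\mathbb F_2$-linear functional on $F$ is $y\mapsto\mathrm{Tr}(ty)$ for a unique $t\in F$.

A *code* is a sequence of pairs $(a_1,b_1),\dots,(a_n,b_n)\in F^2$. For $H\subseteq[n]$, define the $\mathbb F_2$-subspace

$$K_H=\{(s,t)\in F^2:\ \mathrm{Tr}(sa_i+tb_i)=0\text{ for all }i\in H\}.$$

The code is *good* if $K_{[n]}=\{0\}$ and $|K_H|\le\ell$ whenever $|H|\ge h$.

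**Lemma 11** *A uniformly random code is good with probability at least $15/16$.*

**Proof:** A fixed nonzero pair lies in $K_{[n]}$ with probability $2^{-n}$. So $K_{[n]}\ne\{0\}$ with probability at most $2^{2\lambda-n}\le2^{-\eta h}\le1/32$.

Since $K_H$ shrinks as $H$ grows, it suffices to check the second condition for $|H|=h$. Let $j=\lfloor\log\ell\rfloor+1$, so that $j\eta>\log(2n)$. If $|K_H|>\ell$, then $K_H$ contains $j$ pairs that are linearly independent over $\mathbb F_2$. Any $j$ fixed independent pairs define independent functionals on $F^2$, so they all lie in $K_H$ with probability $2^{-jh}$. A union bound over $H$ and the pairs gives failure probability at most

$$n^h\,2^{2\lambda j}\,2^{-jh}\le n^h2^{-j\eta h}\le2^{-h}\le1/32.\qquad\blacksquare$$

Given a code, put $A(x)=\sum_ix_ia_i$ and $B(x)=\sum_ix_ib_i$. For a secret $w\in F$, let $D_w$ be the uniform distribution on

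$$Y_w=\{x\in\mathbb F_2^n:\ B(x)=wA(x)\}.$$

This is an $\mathbb F_2$-subspace, so $D_w$ is affine. Define

$$\mathrm{dec}(x)=B(x)A(x)^{2^\lambda-2},\qquad L_H=\{s/t:\ (s,t)\in K_H,\ t\ne0\}.$$

Neither definition involves $w$. For a good code and $|H|\ge h$, the list $L_H$ has at most $\ell$ members, and Gaussian elimination produces it in time $\ell\cdot\mathrm{poly}(n)$.

**Lemma 12** *For every good code and every $w\in F$:*

1. *$\mathrm{dec}(x)=w$ with probability at least $1-2^{-\lambda}$ over $x\sim D_w$.*
2. *If $\rho$ is a partial example with $w\notin L_{H(\rho)}$, then $D_w([\rho])=U([\rho])$.*

**Proof:** Since $K_{[n]}=\{0\}$, the pairs $(a_i,b_i)$ span $F^2$ over $\mathbb F_2$. Thus $x\mapsto(A(x),B(x))$ is onto, with fibers of equal size. The set $Y_w$ is the preimage of the line $\{(a,wa):a\in F\}$. It follows that $|Y_w|=2^{n-\lambda}$ and that $A(x)$ is uniform on $F$ under $D_w$. When $A(x)\neq0$ we have $\mathrm{dec}(x)=B(x)/A(x)=w$. This proves the first claim.

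For the second, let $H=H(\rho)$ and $c_i=b_i+wa_i$, so that $Y_w=\{x:\sum_ix_ic_i=0\}$. Suppose that $\{c_i:i\in H\}$ does not span $F$ over $\mathbb F_2$. Then some $t\ne0$ has $\mathrm{Tr}(tc_i)=0$ for all $i\in H$. This says that $(tw,t)\in K_H$, so $w\in L_H$, contrary to hypothesis. These elements therefore span $F$, and every setting of the variables outside $H$ has exactly $2^{|H|-\lambda}$ extensions in $Y_w$. Hence

$$D_w([\rho])=2^{|H|-\lambda}/2^{n-\lambda}=2^{|H|-n}=U([\rho]).\qquad\blacksquare$$

The decoder has constant depth by standard finite field arithmetic (cf. Healy and Viola [11]).

**Lemma 13** *There are absolute constants $d_0,k_0$ such that, given any code, we can construct in polynomial time $TC_0$ formulas of depth at most $d_0$ and size at most $n^{k_0}$ for the bits of $\mathrm{dec}(x)$.*

**Proof:** Write $\mathrm{dec}(x)=B(x)\prod_{i=1}^{\lambda-1}A(x)^{2^i}$. Each of these $\lambda$ factors is $\mathbb F_2$-linear in $x$, so its coefficients are parities of the variables. Regard the factors as integer polynomials with coefficients in $\{0,1\}$. Every coefficient of their product is at most $\lambda^\lambda<2^{\lambda^2}$.

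Evaluate the factors at $X=2^{\lambda^2}$ and multiply the resulting integers. Iterated integer multiplication has uniform threshold circuits of constant depth and polynomial size [12]. The coefficients of the product appear in disjoint blocks of $\lambda^2$ bits, and the lowest bits of these blocks give the product in $\mathbb F_2[X]$. Reduction modulo $f$ is linear and takes one more layer of parities. Finally, a circuit of constant depth unfolds into a formula of polynomial size. ■

### 3.2 Removing the examples

A *run* of a chosen-mask algorithm consists of its random choices and the partial examples it receives. We say that a run *exposes* $w$ if $w\in L_{H(\rho)}$ for some example $\rho$ in it.

**Lemma 14** *Fix a good code, a secret $w$, a chosen-mask algorithm, and its input. Every run that does not expose $w$ has the same probability under $D_w$ as under $U$.*

**Proof:** Let the examples in the run be $\rho_1,\dots,\rho_q$. The random choices and $\rho_1,\dots,\rho_{i-1}$ determine the $i$th submitted process $M_i$. By (1), the probability of the run under a distribution $D$ is the probability of the random choices multiplied by

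$$\prod_{i=1}^q\pi_{M_i}(\rho_i)\,D([\rho_i]).$$

By Lemma 12, each factor is the same for $D=D_w$ and $D=U$. ■

We can now prove the main theorem.

**Theorem 15** *Let $h\le n$ and $\eta\in(0,1)$ satisfy $\eta h\ge5$ and $\lambda=\lfloor(1-\eta)h/2\rfloor\ge3$. Suppose that a chosen-mask algorithm with $h$ hidden variables solves the basic problem for depth-$(d+d_0)$ $TC_0$-Frege on $n$ variables in time $T(N)$. Then the classical problem for depth-$d$ $TC_0$-Frege, on formulas with at most $\lambda$ variables, can be solved in time*

$$T(n^{k_0}N)\cdot(2n)^{1/\eta}\cdot\mathrm{poly}(n,N).$$

*The reduction is uniform in the parameters.*

**Proof:** Let $\varphi$ and $N$ be given, and regard $\varphi$ as a formula on exactly $\lambda$ variables. The reduction proceeds as follows.

1. Choose a random code, and use Lemma 13 to form the query $\Phi(x)=\varphi(\mathrm{dec}(x))$.
2. Run the algorithm on $\Phi$ with size bound $n^{k_0}N$. Whenever it submits a process, apply that process to a fresh *uniform* assignment and return the result $\rho$.
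3. For each such $\rho$, compute a basis of $K_{H(\rho)}$. If $|K_{H(\rho)}|>\ell$, reject. Otherwise evaluate $\varphi$ on every member of $L_{H(\rho)}$, and accept if one of them satisfies it.
4. If the algorithm finishes, return its answer.

There are at most $T(n^{k_0}N)$ examples. Evaluating the submitted circuits takes time proportional to their length, and step 3 takes time $\ell\cdot\mathrm{poly}(n,N)$ per example. This gives the time bound.

Suppose that $\varphi$ has a depth-$d$ refutation of size at most $N$. By soundness, step 3 never accepts. By Proposition 5, $\Phi$ has a depth-$(d+d_0)$ refutation of size at most $n^{k_0}N$. The examples come from the affine distribution $U$, so we reject with probability at least $9/10$.

Suppose instead that $\varphi(w)=1$ for some $w$, and fix a good code. By Lemma 12, $\Phi$ is $7/8$-valid under $D_w$. We reject only if the algorithm rejects on a run that does not expose $w$. By Lemma 14,

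$$\Pr_U[\text{the run rejects and does not expose }w]\le\Pr_{D_w}[\text{the run rejects}]\le1/10.$$

With Lemma 11, we accept with probability at least $\frac{15}{16}\cdot\frac9{10}>\frac23$. ■

The refutation of $\Phi$ is a substitution instance of the refutation of $\varphi$, so the proof system never has to reason about division. The theorem therefore also holds for other sound systems closed under these substitutions, such as Frege.

### 3.3 Cryptographic consequences

Here "polynomial time" means polynomial in $n$ and $N$.

**Corollary 16** *Consider the basic problem for depth-$(d_1+d_0)$ $TC_0$-Frege.*

1. *If, for some $\beta\in(0,1]$, it has a polynomial-time chosen-mask algorithm with $\lceil n^\beta\rceil$ hidden variables, then Blum integers can be factored in randomized polynomial time.*
2. *For every $\alpha>0$ there is a $C$ such that, if it has a polynomial-time chosen-mask algorithm with $\lceil\log^Cn\rceil$ hidden variables, then $m$-bit Blum integers can be factored in time $2^{O(m^\alpha)}$.*

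**Proof:** The formulas in Theorem 8 have at most $m^{k_1}$ variables. Apply Theorem 15 with $\eta=1/2$ and with $n$ large enough that $h\ge4m^{k_1}$. In the first case we can take $n=\mathrm{poly}(m)$. In the second, set $C=\lceil k_1/\alpha\rceil$; then we can take $n=2^{O(m^\alpha)}$. Each oracle call of Theorem 8 is answered in time $\mathrm{poly}(n)$, and repetition makes the error negligible. ■

**Corollary 17** *Suppose that there are constants $c\ge1$ and $\beta\in(0,1]$ such that, at every depth, the basic problem for $AC_0$-Frege has a chosen-mask algorithm with $\lceil n^\beta\rceil$ hidden variables running in time $2^{O(\log^c(nN))}$. Then for every $\alpha>0$, $m$-bit Blum integers can be factored in time $2^{O(m^\alpha)}$.*

**Proof:** In the first part of Corollary 16, the number $n$, the size of $\Phi$, and the bound on its refutation size are all polynomial in $m$. They are therefore polylogarithmic in $S=2^{\lceil m^{\alpha/c}\rceil}$. Replace $\Phi$ by the formula $\Phi'$ of Theorem 6, and use the size bound $S^K$. The formula $\Phi'$ is equivalent to $\Phi$, and it has a short refutation whenever $\Phi$ does. So the analysis in Theorem 15 is unchanged. Each call takes time $2^{O(\log^cS)}=2^{O(m^\alpha)}$. ■

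In these $AC_0$ instances, as in those of [15], the number of variables is polylogarithmic in the size bound.

To obtain bounds exponential in $h$, we shorten the satisfying assignments using a generator. Call an integer function $h(n)\le n$ *regular* if it is computable in time $\mathrm{poly}(n)$ and $0\le h(n+1)-h(n)\le1$ for all large $n$.

**Theorem 18** *Suppose that Assumption 9 holds, and that Assumption 10 holds with exponent $c>0$. Then there is a depth $d$ with the following property. For every regular $h(n)=\omega(\log n)$ and every constant $0\le c'<c/2$, no chosen-mask algorithm with $h(n)$ hidden variables solves the basic problem for depth-$d$ $TC_0$-Frege in time $2^{c'h(n)}\mathrm{poly}(n,N)$.*

**Proof:** Let $\alpha$ be as in Assumption 9, let $k=\max\{2,\lceil k_1/\alpha\rceil\}$, and let $g$ be the generator for this $k$, of depth $d_g$. Put $d=d_1+d_g+1+d_0$. Suppose that the algorithm exists, and fix a rational $\eta\in(0,1)$ such that $c''=2c'/(1-\eta)<c$.

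Given a large $m$, put $\lambda=\lceil m^\alpha\rceil$. By regularity there is a least $n$ with $\lfloor(1-\eta)h(n)/2\rfloor=\lambda$. We have $h(n)\le2(\lambda+1)/(1-\eta)$, and $n=2^{o(\lambda)}$ because $h(n)=\omega(\log n)$. Theorem 15, with a constant number of repetitions, gives an algorithm $Z$ for the classical problem at depth $d-d_0$ on $\lambda$ variables, with error at most $1/10$. For size bounds $2^{o(\lambda)}$, it runs in time $2^{(c''+o(1))\lambda}$.

Let $\psi$ be an instance from Theorem 8, regarded as a formula on $\lambda^k\ge m^{k_1}$ variables. For $z\in\{0,1\}^{\lambda^k}$, define the $\lambda$-variable formula

$$\psi_z(u)=\psi(z\oplus g(u)).$$

We run $Z$ on $\psi_z$ for a uniform $z$, with the size bound $2^{o(\lambda)}$ obtained by applying Proposition 5 to $m^{k_1}$.

If $\psi$ has a depth-$d_1$ refutation of size $m^{k_1}$, then every $\psi_z$ has a refutation within these depth and size bounds. So $Z$ accepts with probability at most $1/10$.

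Suppose instead that $\psi(v)=1$, and consider the test that maps $y$ to $Z(\psi_{v\oplus y})$. If $y=g(u)$, then $u$ satisfies $\psi_{v\oplus y}$, so the test accepts with probability at least $9/10$. The test runs in time $2^{c\lambda}$ for large $\lambda$, and its advice, which includes $m$, $\psi$, and $v$, has length $\mathrm{poly}(\lambda)$. Apply Assumption 10 with the worst such advice for each $\lambda$. For all large $m$ and every satisfiable $\psi$, the test accepts a uniform $y$ with probability at least $9/10-1/4$. For uniform $y$, the string $z=v\oplus y$ is uniform as well.

The two acceptance probabilities are separated by a constant. By repetition, we can answer the oracle calls of Theorem 8 in time $2^{O(\lambda)}=2^{O(m^\alpha)}$, contradicting Assumption 9. ■

This also locates the threshold in the original model of independent masking.

**Corollary 19** *Let $h$ be regular, and let $\mu=1-h(n)/n$.*

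1. *If $h(n)=O(\log n)$, every sound proof system is PAC-automatizable in polynomial time under $M_\mu$, for all distributions.*
2. *Suppose that Assumption 9 holds, and that Assumption 10 holds for some $c>0$. If $h(n)=\omega(\log n)$, then $TC_0$-Frege of some fixed depth is not PAC-automatizable in polynomial time under $M_\mu$, even for affine distributions.*

**Proof:** For the first part, let $R=\lceil6h+\log(2/\gamma)\rceil$. By a Chernoff bound, more than $R$ variables are hidden with probability at most $2^{-R}\le\gamma/2$. Mark an example if it has at most $R$ hidden variables and some completion satisfies the query. Enumeration decides this in polynomial time. The probability of a mark is at least $\epsilon+\gamma/2$ in the accepting case of Definition 3. By soundness, it is at most $\epsilon-\gamma$ in the rejecting case. Sampling distinguishes the two.

For the second part, suppose that there is a polynomial-time algorithm. Let $T=\mathrm{poly}(n,N)$ bound its time for $\epsilon=1/2$, $\gamma=3/8$, and $\delta=1/20$. We build a chosen-mask algorithm with $\lfloor h/2\rfloor$ hidden variables.

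If $T\le e^{h/8}/20$, simulate the given algorithm, drawing the hidden sets as $M_\mu$ does, but hide everything whenever a set has fewer than $\lfloor h/2\rfloor$ elements. By a Chernoff bound, each example is affected with probability at most $e^{-h/8}$. The total error is thus at most $1/10$.

Otherwise $2^h\le(20T)^6$. In this case draw two examples with $\lfloor h/2\rfloor$ variables hidden, and accept if either has a satisfying completion. This solves the basic problem with error at most $1/64$.

Both cases take polynomial time. Since $\lfloor h/2\rfloor$ is regular and is $\omega(\log n)$, this contradicts Theorem 18 with $c'=0$. ■

## 4 A matching algorithm

We now show that the exponent $h/2$ can be attained. While at least $h/2$ independent constraints of the distribution remain unknown, a random hidden set leaves a new constraint visible with probability at least about $2^{-h/2}$. Once fewer remain, random guessing satisfies all of them with at least that probability. The next lemma establishes the first statement, using the averaging argument behind the Plotkin bound.

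**Lemma 20** *Let $16\le h\le n/10$, and let $V\subseteq\mathbb F_2^n$ be a subspace of dimension $r=\lceil h/2\rceil$. For a uniformly random set $H$ of size $h$, the probability that some nonzero $v\in V$ vanishes on $H$ is at least*

$$p=\frac{2^{-h/2-5h^2/n}}{32h}.$$

**Proof:** Let $j=\lceil\log h\rceil+3$, so that $j\le r$ and $8h\le2^j\le16h$. Choose $H$ in two steps: first a random set $H_1$ of $r-j$ coordinates, then a random set $H_2$ of $s=\lfloor h/2\rfloor+j\le h$ further coordinates. There are $n'\ge0.9n$ coordinates outside $H_1$.

Fix $H_1$. The vectors of $V$ that vanish on $H_1$ contain a subspace of dimension $j$. Each remaining coordinate is nonzero in at most $2^{j-1}$ of its $2^j-1$ nonzero vectors. Hence one of these vectors, $v$, has weight at most

$$n'\frac{2^{j-1}}{2^j-1}\le n'\left(\frac12+2^{-j}\right).$$

Draw the elements of $H_2$ one at a time. Whatever the earlier draws were, the next is a zero of $v$ with probability at least

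$$\frac12-2^{-j}-\frac s{n'}=\frac{1-\tau}2,\qquad\text{where }\ \tau=2^{1-j}+\frac{2s}{n'}\le\frac1{64}+\frac29<\frac12.$$

For $\tau\in[0,1/2]$ we have $1-\tau\ge2^{-2\tau}$. Also $2\tau s\le1/2+5h^2/n$. So $v$ vanishes on $H_2$ with probability at least

$$2^{-s-2\tau s}\ge\frac{2^{-h/2}}{16h}\cdot2^{-1/2-5h^2/n}\ge p.\qquad\blacksquare$$

**Theorem 21** *Let $16\le h\le n/10$, let $D$ be an unknown affine distribution, and let $M$ be any missing at random process. Suppose that, in addition to examples from $M(D)$, we may request examples in which a set of exactly $h$ variables of our choice is hidden. Then every sound proof system is PAC-automatizable in time*

$$2^{h/2+5h^2/n}\cdot\mathrm{poly}\big(n,|\varphi|,1/\gamma,\log(1/\delta)\big).$$

*The algorithm uses the query only by evaluating it on complete assignments.*

In particular, taking $M$ to hide a fixed set of $h$ variables gives a chosen-mask algorithm for the basic problem.

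**Proof:** Let $Y$ be the support of $D$, and let $W$ be the space of vectors $v$ for which $v\cdot x$ is constant on $Y$. Let $r$ and $p$ be as in Lemma 20.

*Stage 1: learning all but $h/2$ constraints.* We perform $t=n\lceil p^{-1}\ln(4n/\delta)\rceil$ rounds. In each round, we choose a random set $H$ of size $h$ and draw $q=n+1+\lceil\log(4t/\delta)\rceil$ examples with $H$ hidden. We record a basis for the affine equations on the visible variables that hold in all $q$ examples. Let $Y'$ be the solution set of all recorded equations.

Within a round, the differences between the first visible vector and the others are $q-1$ independent uniform vectors in a space of dimension at most $n$. They fail to span it with probability at most $2^{n-q+1}\le\delta/(4t)$. So, with probability at least $1-\delta/4$, every round finds exactly the members of $W$ that vanish on its set $H$, with their correct values.

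Let $W_0$ be the span of the members of $W$ that vanish on at least one of the sets chosen so far. This space depends only on the sets. If $\dim W-\dim W_0\ge r$, then $W$ has an $r$-dimensional subspace $V$ with $V\cap W_0=\{0\}$. By Lemma 20, the next round enlarges $W_0$ with probability at least $p$.

Divide the rounds into $n$ equal phases. With probability at least $1-\delta/4$, every phase that starts with $\dim W-\dim W_0\ge r$ enlarges $W_0$. Since $\dim W\le n$, we then finish with $\dim W-\dim W_0<r$. Altogether, with probability at least $1-\delta/2$, the space $Y'$ contains $Y$, and $Y$ is cut out of $Y'$ by at most $h/2$ equations. We assume this from now on.

*Stage 2: completing examples.* Given $\rho\sim M(D)$, draw $\lceil2^{h/2}\ln(2/\gamma)\rceil$ independent uniform points of the affine space $Y'\cap[\rho]$. Mark $\rho$ if one of them satisfies $\varphi$. Repeat this for $O(\gamma^{-2}\log(2/\delta))$ examples, and accept if more than an $\epsilon$ fraction are marked.

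In the rejecting case of Definition 3, the premises hold throughout $[\rho]$ with probability at least $1-\epsilon+\gamma$. By soundness, $\varphi$ is then false throughout $[\rho]$. So the probability of a mark is at most $\epsilon-\gamma$.

In the accepting case, let $\sigma(\rho)$ be the fraction of $Y\cap[\rho]$ that satisfies $\varphi$. Since $M$ is missing at random, the underlying example conditioned on $\rho$ is uniform on $Y\cap[\rho]$. Hence

$$\mathbb E[\sigma(\rho)]=\Pr_{x\sim D}[\varphi(x)=1]\ge\epsilon+\gamma.$$

The set $Y\cap[\rho]$ is nonempty and is cut out of $Y'\cap[\rho]$ by at most $h/2$ equations. Each sampled point therefore satisfies $\varphi$ with probability at least $2^{-h/2}\sigma(\rho)$. So $\rho$ is marked with probability at least

$$1-e^{-\sigma(\rho)\ln(2/\gamma)}\ge(1-\gamma/2)\,\sigma(\rho),$$

by concavity in $\sigma(\rho)\in[0,1]$. The overall probability of a mark is at least $(1-\gamma/2)(\epsilon+\gamma)\ge\epsilon+\gamma/2$. By Hoeffding's inequality, Stage 2 errs with probability at most $\delta/2$. Both stages run within the stated time. ■

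For regular $h$ with $h=\omega(\log n)$ and $h=o(n)$, Theorems 18 and 21 give the same exponent, provided that Assumption 9 holds and Assumption 10 holds for every $c<1$. For algorithms that only evaluate the query, no assumption is needed.

**Theorem 22** *Let $4\log(2n)\le h\le n$. Consider a chosen-mask algorithm with $h$ hidden variables that receives its query as an oracle $\{0,1\}^n\to\{0,1\}$. Its masking circuits have no oracle gates. Suppose that, under every affine distribution, it accepts each $7/8$-valid query and rejects the identically false query with probability at least $9/10$. Then its worst-case total number of examples and oracle calls is at least*

$$\frac25\cdot2^{\,h/2-\frac32\sqrt{h\log(2n)}}.$$

**Proof:** Take $\eta=\sqrt{\log(2n)/h}\le1/2$ in (2). The hypotheses imply $h\ge22$, so $\eta h\ge5$ and $\lambda\ge3$. Fix a good code, and let $q$ bound the number of examples and oracle calls.

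Run the algorithm with the false query under $U$. Let $C$ consist of the members of $L_{H(\rho)}$ for all examples $\rho$, together with $\mathrm{dec}(x)$ for all points $x$ sent to the oracle. Then $|C|\le q\ell$.

For $w\in F$, let $\Phi_w$ be the query "$\mathrm{dec}(x)=w$", which is $7/8$-valid under $D_w$. On a run with $w\notin C$, this query would also answer every oracle call with false. By the product formula in the proof of Lemma 14, such a run has the same probability when the query is $\Phi_w$ and the distribution is $D_w$. So the probability that our run rejects and has $w\notin C$ is at most $1/10$. Our run rejects with probability at least $9/10$, and hence $\Pr[w\in C]\ge4/5$.

Summing over $w$ gives $q\ell\ge\frac45\cdot2^\lambda$. Finally, $\ell=2^{\sqrt{h\log(2n)}}$ and $\lambda\ge h/2-\frac12\sqrt{h\log(2n)}-1$. ■

## 5 Discussion and directions for future work

Our hard distributions have only $\lambda<h/2$ constraints, and this number cannot be much smaller. If a distribution has at most $r$ constraints, then Stage 2 of Theorem 21 alone, with $Y'=\mathbb F_2^n$ and $2^r$ in place of $2^{h/2}$, solves the problem in time $2^r$ up to polynomial factors. In particular, the single constraint of ordinary parity learning never makes proof search hard under missing at random masks. The passage to many constraints in [15] is necessary.

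Stage 1 of our algorithm hides the same set in many examples. We do not know whether time $2^{(1/2+o(1))h}$ is possible when each example instead comes with a fresh uniformly random hidden set of size $h$. Our lower bounds apply to that setting, but finding the constraints there resembles learning parities with noise. We have also not determined the exponent when $h$ is a constant fraction of $n$, where the term $5h^2/n$ in Theorem 21 matters.

Finally, our reduction needs a proof system that tolerates the substitution of a nonlinear decoder, and the attack in the introduction shows that a fixed linear decoder cannot replace it. This leaves open how much chosen masks help for resolution over parities, which is closed under linear substitutions but has no direct way to express our decoder.
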